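\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{palatino}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\MELE}{\textsc{mele}}
\newcommand{\MLE}{\textsc{mle}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{\Large A short consistency proof for semiparametric\\ generalized linear time-series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-Gaussian time-series can be modelled without choosing a response distribution, by estimating that distribution along with the mean parameters through empirical likelihood. \citet{FH} state that the resulting estimator is consistent whenever the parametric maximum likelihood estimator is. In this note, we give a short proof which compares the likelihood with one explicit matrix of weights. It needs no score equations and no bound on the fitted tilts, and it gives almost sure convergence under ordinary ergodicity. The original statement leaves the regularity of the mean function unspecified. For bounded counts, continuity is enough. For general bounded responses, we assume that the mean is H\"older continuous in the parameter and that the true means stay away from the ends of the support. Two counterexamples show that the statement is false if either assumption is omitted.
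\end{abstract}

\section{Introduction}

Disease surveillance produces series of counts and durations whose conditional distributions are rarely known. The monthly polio counts of \citet{Zeger} are a familiar case. They have been treated as Poisson by \citet{DDW} and as negative-binomial by \citet{DW}, and \citet{FH} found both fits wanting. Their remedy is to assume only that the conditional distributions belong to some exponential family, written in the tilt form of \citet{RG}, and to estimate the family by maximum empirical likelihood. Their main theorem says that consistency survives this relaxation. Its proof is in a supplement available on request, which we have not seen.

The closest earlier results concern independent data. \citet{Huang} established consistency and asymptotic normality for the same estimator, and \citet{LT} treated the model in which the tilt is linear in the covariates. More recently, \citet{LLQ} obtained error bounds for uniformly bounded nonparametric tilts, using an expansion of the profile likelihood and a new $U$-process inequality. In the present model the tilts are defined implicitly, through the unknown distribution, and compactness of the parameter space does not bound them. The usual approach to nonparametric likelihoods \citep[e.g.,][]{Murphy} would first bound the estimator, then extract a convergent subsequence, and finally identify its limit.

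This note replaces those steps by one inequality, valid for every candidate fit however large its tilts. The only probabilistic tools are Azuma's inequality and the ergodic theorem. Several ingredients are borrowed. Our comparison weights have the selection-bias form of \citet{Vardi}, and evaluating such weights at the truth follows \citet{Murphy}. The integral form of the deviance is due to \citet{Wedderburn}. Truncating a log-likelihood and then using its shape to reduce to distribution functions appears in \citet{PWM}, and the passage to Hellinger distance is standard \citep[e.g.,][]{vdG}.

One qualification is needed. Read with no further regularity on the mean function, the theorem of \citet{FH} is false. We add the missing conditions in Section~\ref{se:main} and give the counterexamples in Section~\ref{se:ex}.

\section{Exponential tilt models for time-series data}

The responses are bounded, so we rescale their common support $\Y$ to have convex hull $[0,1]$. Finite measures on $[0,1]$ are identified with their distribution functions. For such a measure $F$, and $m$ interior to the convex hull of its support, there is a unique probability distribution of the form
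\[
dF_m(y)=\exp\{b(m)+\theta(m)y\}\,dF(y)
\]
with mean $m$. Write $\xi=(\beta,\gamma)\in\Xi$ for the mean-model parameter and $\xi^*$ for its true value. The model is
\begin{equation}\label{eq:model}
Y_t\mid\mathcal F_{t-1}\sim P_t=G_{\mu_t(\xi^*)},
\end{equation}
where $G$ is a fixed unknown distribution with support $\Y$. The $\sigma$-field $\mathcal F_{t-1}$ contains the earlier responses and the states $W_s$, $s\le t$, and these determine the mean function $\mu_t(\cdot)$.

\begin{remark}\label{rm:norm}
All tilts of $G$ generate the same family. \citet{FH} choose among them by setting $b=\theta=0$ at the first observation. We number the observations from $1$ to $n$, so their true underlying distribution is $F^*=P_1$.
\end{remark}

\section{Consistency via comparison weights}\label{se:main}

\subsection{The estimator and its consistency}

Given positive weights $p_1,\dots,p_n$, let $F=\sum_jp_j\delta_{Y_j}$ and let
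\[
q_j(m)=p_j\exp\{b(m)+\theta(m)Y_j\}
\]
be the mass that $F_m$ assigns to observation $j$. This is defined for $m$ in $H=(\min_jY_j,\max_jY_j)$, and we call $\xi$ feasible if $\mu_1(\xi),\dots,\mu_n(\xi)$ all lie in $H$. The empirical log-likelihood is
\begin{equation}\label{eq:lik}
l(\xi,p)=\sum_{t=1}^n\log q_t\{\mu_t(\xi)\},
\end{equation}
which is unchanged by scaling or tilting $p$. A maximum empirical likelihood estimator (\MELE) $(\hat\xi,\hat p)$ maximizes $l$ over feasible $\xi$ and all $p$. In case the maximum is not attained, we allow any pair within $o(n)$ of the supremum. The distribution $\hat F=\sum_j\hat p_j\delta_{Y_j}$ is normalized as in Remark~\ref{rm:norm}.

The conditions C1--C3 of \citet{FH} are recalled in Appendix~\ref{ap:cond}. The two further conditions are as follows.
\begin{itemize}
\item[R1.] For some $\alpha>0$ and some identically distributed integrable variables $\Lambda_t$, we have $|\mu_t(\xi)-\mu_t(\xi')|\le\Lambda_t|\xi-\xi'|^\alpha$ for all $\xi,\xi'\in\Xi$.
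\item[R2.] For some $\delta>0$, we have $\mu_t(\xi^*)\in[\delta,1-\delta]$ for all $t$.
\end{itemize}
Under C3, both are automatic if the state space is compact and the mean and its derivative in $\xi$ are jointly continuous, for $\xi$ in a neighbourhood of $\Xi$.

\begin{theorem}[Consistency]\label{th:main}
Let $(Y_t,W_t)$ be stationary and ergodic, and let C1--C3 hold. Suppose that either
\begin{itemize}
\item[(a)] R1 and R2 hold, or
\item[(b)] $\Y$ is finite and $\mu_t(\xi)$ is continuous in $\xi$.
\end{itemize}
If the correctly-specified parametric maximum likelihood estimator (\MLE) is consistent, then almost surely
\[
\hat\xi\to\xi^*\qquad\text{and}\qquad\sup_y|\hat F(y)-F^*(y)|\to0 .
\]
\end{theorem}

The proof is given in the Appendix. Case (a) contains the main argument. Case (b) records that neither R1 nor R2 is needed for bounded counts.

\subsection{Methodology}

Let $f_t=dP_t/dG$ and define
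\begin{equation}\label{eq:r}
r_{tj}=\frac{f_t(Y_j)}{\sum_sf_s(Y_j)},\qquad\text{so that}\qquad\sum_tr_{tj}=1 .
\end{equation}
Row $t$ of this matrix is a discrete approximation to $P_t$. We split $\log q_j(m)$ into a term depending only on $j$ and a deviance between $Y_j$ and $m$. Nothing need be known about the first term, because by \eqref{eq:r} it has the same sum along the diagonal as against $r$. The deviance is monotone on each side of $y=m$, whatever $p$ may be, so after truncation it obeys a uniform law of large numbers. Together these facts give
\begin{equation}\label{eq:key}
l(\xi,p)\le\sum_{t,j}r_{tj}\log r_{tj}-\sum_td_t^2+o(n),
\qquad d_t^2=\sum_j\Big[\sqrt{r_{tj}}-\sqrt{q_j\{\mu_t(\xi)\}}\Big]^2,
\end{equation}
uniformly in $(\xi,p)$. An explicit choice of $p$ attains the first term on the right up to $o(n)$. Hence $\sum_td_t^2=o(n)$ at the \MELE, and both conclusions follow from this.

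\section{Counterexamples}\label{se:ex}

In both examples $G$ is uniform on $[0,1]$, the pairs $(Y_t,W_t)$ are independent and identically distributed, and C1--C3 hold. Neither example is used in the proof of Theorem~\ref{th:main}.

\subsection{True means approaching the boundary}

Let $\Pr(W_t\le w)=\sqrt w$ on $(0,1)$. Take $\Xi=\{0,1\}$, $\mu_t(0)=W_t$, $\mu_t(1)=1/2$ and $\xi^*=0$. Condition R1 holds. The \MLE\ is consistent, being the likelihood ratio test between two distinct laws.

For $w<1/2$, the density of $G_w$ is $\lambda e^{-\lambda y}/(1-e^{-\lambda})$, where $w=1/\lambda-1/(e^\lambda-1)$. It is at most $1/w$, because $\lambda\ge1-e^{-\lambda}$. Thus $G_w(y)\le y/w$, and this also holds for $w\ge1/2$, where $G_w(y)\le y$. Moreover $1-G_w(2w)\to e^{-2}$ as $w\to0$. With $y=n^{-2}$, it follows that for some $c>0$ and all large $n$,
\begin{align*}
\Pr(Y_t\le y)&\le E\min(1,y/W_t)\le2/n,\\
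\Pr(W_t\le y<Y_t)&\ge\Pr(y/2\le W_t\le y,\ Y_t>2W_t)\ge c/n .
\end{align*}
Also $\Pr(W_t\le y)=1/n$. So with probability at least $c(1-3/n)^{n-1}\to ce^{-3}$, every response exceeds $y$ while exactly one $W_t$ does not. On this event $\xi^*$ is infeasible, and the \MELE\ is therefore inconsistent.

\subsection{A mean function that is only continuous}

Let $W_t$ be uniform on $[0,2\pi]$. Take $\Xi=\{-1,0\}\cup\{1/k:k\ge1\}$, $\xi^*=-1$ and
\[
\mu_t(-1)=\tfrac12,\qquad\mu_t(0)=\tfrac14,\qquad\mu_t(1/k)=\tfrac14+\omega_k\cos(kW_t),
\]
where the constants $\omega_k\in(0,1/8]$, chosen below, tend to zero. Condition R2 holds. The parametric model is identifiable, with a bounded continuous log-density and a compact parameter space, so the \MLE\ is consistent \citep{Wald}. At $\xi^*$ all fitted distributions coincide, and hence $l(\xi^*,p)\le-n\log n$ for every $p$.

Fix $\eta\in(0,1/8]$, and put $A=[1/4-\eta/2,\,1/4+\eta/2]$ and $\lambda=4/\eta$. Let $\psi$ be a convex function whose derivative at $y$ is the point of $A$ nearest to $y$. Consider the weights and tilts
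\[
p_j=\exp\{-T\psi(Y_j)\},\qquad\theta_t=T\psi'(Y_t)+\lambda s_t,
\]
where $s_t=1$, $0$ or $-1$ according as $Y_t$ is below, in or above $A$. Let $T\to\infty$. If $Y_t\in A$, the $t$th tilted distribution tends to the point mass at $Y_t$. Otherwise it tends to the distribution with weights proportional to $\exp\{-\lambda\,\mathrm{dist}(Y_j,A)\}$ on the observations on the same side of $A$ as $Y_t$. The limiting log-likelihood is thus at least $-(n-N)(\lambda+\log n)$, where $N\sim\eta n$ counts the observations in $A$. By the law of large numbers, all the limiting means are within $1/\lambda$ of $A$ with probability tending to one.

Let $\mathcal M$ be the open set of mean vectors in $(1/4-\eta,1/4+\eta)^n$ for which some $p$ gives a log-likelihood above $n-n\log n$. We have shown that $\Pr(\mathcal M\ne\emptyset)\to1$ for each $\eta$, and so also along some sequence $\eta=\eta_n\to0$. By Kronecker's theorem, every tail of the sequence $(\cos kW_1,\dots,\cos kW_n)$, $k\ge1$, is almost surely dense in $[-1,1]^n$. Starting from $k_1=1$, set $\omega_k=\eta_n$ for $k_n\le k<k_{n+1}$. Here $k_{n+1}$ is chosen so large that, with probability at least $\Pr(\mathcal M\ne\emptyset)-1/n$, some $k$ in this block has its mean vector in $\mathcal M$. Then, with probability tending to one, $\sup l>n+\sup_pl(\xi^*,p)$, and so $|\hat\xi-\xi^*|\ge1$.

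\section{Discussion}

The hypotheses play separate roles in the main argument. Inequality \eqref{eq:key} is a martingale statement and needs no mixing. Ergodicity enters only when closeness of the fitted means is turned into closeness of the parameters, and consistency of the \MLE\ serves only to ensure identifiability. Condition C3 is used only at $\xi^*$, so the means of competing parameter values may approach the boundary.

As in the general likelihood of \citet{FH}, the means in \eqref{eq:lik} depend on $\xi$ and not on $p$. Their \textsc{glarma} implementation scales past residuals by the fitted variance, which makes the means depend on $p$ as well. We make no claim about that variant.

\appendix
\section{Appendix}

\subsection{Regularity conditions}\label{ap:cond}

In our notation, the conditions of \citet{FH} are the following.
\begin{itemize}
\item[C1.] $\Xi$ is a compact set in a Euclidean space.
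\item[C2.] $\Y$ is bounded.
\item[C3.] For $\xi$ near $\xi^*$, we have $\mu_t(\xi)\in(0,1)$ in every state.
\end{itemize}

\begin{remark}
The state $W_t$ includes any covariates, and $\mu_t(\xi)$ is a fixed measurable function of $\xi$ and $(W_t,Y_{t-1},W_{t-1},\dots)$. Hence $\{Y_t,\mu_t(\cdot)\}$ inherits stationarity and ergodicity. Consistency of the \MLE\ has its usual meaning: it converges in probability to $\xi$ whenever the data follow \eqref{eq:model} with parameter $\xi$.
\end{remark}

\subsection{Two lemmas}

We quote two standard results. First, a sum $S$ of $n$ martingale differences bounded by $1$ satisfies $\Pr(|S|\ge x)\le2e^{-x^2/(2n)}$ \citep{Azuma}. Second, let $g_t$ be a stationary ergodic sequence of random continuous functions on a compact metric space, with $E\sup|g_1|<\infty$. Then almost surely $n^{-1}\sum_tg_t$ converges uniformly to the continuous function $Eg_1$ \citep{Rao}. We call this the ergodic theorem.

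Write $\|F-F'\|=\sup_y|F(y)-F'(y)|$, and $\phi F$ for the measure with density $\phi$ with respect to $F$. If $\phi$ has total variation $\mathrm{TV}(\phi)$ on $[0,1]$, integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int\phi\,d(F-F')\Big|\le\|\phi F-\phi F'\|\le\{\sup|\phi|+\mathrm{TV}(\phi)\}\,\|F-F'\| .
\end{equation}

\begin{lemma}\label{le:tilt}
Let $F^n$ be finite measures on $[0,1]$ with $\|F^n-G\|\to0$. Uniformly for $m$ in compact subsets of $(0,1)$, the tilt $F^n_m$ exists for large $n$, its constants $b(m)$ and $\theta(m)$ converge to those of $G_m$, and $\|F^n_m-G_m\|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:parts}, $\int ye^{\theta y}dF^n$ and $\int e^{\theta y}dF^n$ converge to the corresponding integrals for $G$, uniformly for bounded $\theta$. Their ratio is the tilted mean. It is continuous and increasing in $\theta$, and for $G$ it is a homeomorphism of $\mathbb R$ onto $(0,1)$. So the inverse functions $\theta(m)$ converge locally uniformly. The other claims now follow from \eqref{eq:parts}.
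\end{proof}

Now assume R1 and R2. By R2 the true tilts are bounded, so $f_t$, $1/f_t$ and $f_t'$ are bounded on $[0,1]$ by a nonrandom constant. Put
\[
L=(\log n)^2,\qquad\epsilon=e^{-2L}.
\]
By C1, $\Xi$ has a nonrandom net of mesh $(\epsilon/n)^{1/\alpha}$ with $e^{O(L)}$ points. Given $\xi$, take a nearest net point $\xi'$, and let $m_t=m_t(\xi)$ be the point of the grid $\epsilon\mathbb Z\cap[0,1]$ nearest to $\mu_t(\xi')$. This is $\mathcal F_{t-1}$-measurable. By the Borel--Cantelli lemma, $\max_{t\le n}\Lambda_t\le n$ for all large $n$, almost surely. Then
\begin{equation}\label{eq:round}
|m_t(\xi)-\mu_t(\xi)|\le2\epsilon\qquad\text{for all $t\le n$ and all feasible $\xi$.}
\end{equation}

\begin{lemma}\label{le:ulln}
Almost surely,
\[
\sum_t\Big\{h(Y_t,m_t)-\int h(y,m_t)\,dP_t(y)\Big\}=O(n^{5/6}),
\]
uniformly over $\xi\in\Xi$ and over all $h:[0,1]^2\to[0,1]$ that are nondecreasing in one argument and nonincreasing in the other.
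\end{lemma}

\begin{proof}
Let $K=\lceil n^{1/6}\rceil$ and cut $[0,1]$ at the $G$-quantiles of orders $1/K,\dots,(K-1)/K$. This gives at most $2K$ cells: the cut points themselves, and intervals of $G$-mass at most $1/K$. For each cell $A$, net point and half-line $U$, the sum
\[
\sum_t1(m_t\in U)\{1(Y_t\in A)-P_t(A)\}
\]
is a martingale with increments bounded by $1$. As $m_t$ lies on the grid, there are only $e^{O(L)}$ such sums. By Azuma's inequality and Borel--Cantelli, almost surely they are all at most $n^{2/3}$ in absolute value for large $n$.

Let $\bar h(y,m)$ be the supremum of $h(\cdot,m)$ over the cell containing $y$. On each cell, $\bar h$ is a monotone function of $m$, so $\bar h=\int_0^11(\bar h>x)\,dx$ is a mixture of indicators of half-lines. The sum in the lemma, with $\bar h$ in place of $h$, is therefore at most $2Kn^{2/3}$. The oscillations of $h(\cdot,m)$ on the cells add up to at most $1$ and vanish at the cut points, so $\int(\bar h-h)\,dP_t=O(1/K)$. Since $h\le\bar h$, this proves the upper bound. For the lower bound, use $1-h$.
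\end{proof}

\subsection{Proof of Theorem \ref{th:main}(a)}

All order symbols below hold almost surely, uniformly in $t$, $j$, $p$ and feasible $\xi$.

\medskip\noindent\emph{Step 1: a lower bound for the maximum.}
Let $p^\circ_j=1/\sum_sf_s(Y_j)$, so that $r_{tj}=p^\circ_jf_t(Y_j)$. Put $F^\circ=\sum_jp^\circ_j\delta_{Y_j}$ and $R_t=\sum_jr_{tj}\delta_{Y_j}$. Lemma~\ref{le:ulln} with $h=1(y\le z)$ gives $\|\sum_j\delta_{Y_j}-\sum_sP_s\|=O(n^{5/6})$. Multiply both measures by $1/\sum_sf_s$, whose supremum and variation are $O(1/n)$, and then by $f_t$. By \eqref{eq:parts},
\begin{equation}\label{eq:rows}
\|F^\circ-G\|=O(n^{-1/6}),\qquad\|R_t-P_t\|=O(n^{-1/6}).
\end{equation}
In particular $\sum_jr_{tj}=1+o(1)$. By Lemma~\ref{le:tilt} and R2, $\xi^*$ is eventually feasible and
\begin{align}
l(\xi^*,p^\circ)&=\sum_j\log p_j^\circ+\sum_t\log f_t(Y_t)+o(n)\notag\\
&=\sum_j\log p_j^\circ+\sum_t\int\log f_t\,dR_t+o(n)
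=\sum_{t,j}r_{tj}\log r_{tj}+o(n).\label{eq:lower}
\end{align}
The second equality uses Azuma's inequality for the bounded martingale differences $\log f_t(Y_t)-\int\log f_t\,dP_t$, followed by \eqref{eq:rows}. The third uses \eqref{eq:r}.

\medskip\noindent\emph{Step 2: an upper bound for every fit.}
Fix $p$ and a feasible $\xi$, write $\mu_t=\mu_t(\xi)$, and let $V(m)$ be the variance of $F_m$. The derivatives of the mean and variance with respect to $\theta$ are $V$ and the third central moment. On $[0,1]$ the latter is at most $V$ in absolute value. Hence, on $H$,
\begin{equation}\label{eq:calc}
\frac{d}{dm}\log q_j(m)=\frac{Y_j-m}{V(m)},\qquad|V'(m)|\le1,\qquad q_j(m)(Y_j-m)^2\le V(m),
\end{equation}
where the last inequality is immediate from the definition of $V$. With $a_j=\sup_Hq_j\le1$, the first identity integrates to
\begin{equation}\label{eq:dev}
\log q_j(m)=\log a_j-\int_m^{Y_j}\frac{Y_j-u}{V(u)}\,du .
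\end{equation}
We truncate this deviance at $L$ and allow for the rounding in \eqref{eq:round}. Setting $1/V=0$ outside $H$, define
\[
D(y,m)=\min\Big\{L,\int_{m+2\epsilon}^\infty\frac{(y-u)_+}{V(u)}\,du\Big\}
+\min\Big\{L,\int_{-\infty}^{m-2\epsilon}\frac{(u-y)_+}{V(u)}\,du\Big\}.
\]
At most one of the two terms is nonzero. The interval $J_t=H\cap[m_t-2\epsilon,m_t+2\epsilon]$ contains $\mu_t$, and \eqref{eq:dev} shows that
\begin{equation}\label{eq:qbar}
\bar q_{tj}:=a_je^{-D(Y_j,m_t)}=\max\Big\{\sup_{J_t}q_j,\ a_je^{-L}\Big\}\ge q_j(\mu_t).
\end{equation}
Each term of $D/L$ is a function of the kind allowed in Lemma~\ref{le:ulln}. Its dependence on the data is harmless, since that lemma is uniform in $h$. Using the lemma, then \eqref{eq:parts} and \eqref{eq:rows}, and finally \eqref{eq:r}, we obtain
\begin{align}
l(\xi,p)&\le\sum_j\log a_j-\sum_tD(Y_t,m_t)\notag\\
&=\sum_j\log a_j-\sum_{t,j}r_{tj}D(Y_j,m_t)+O(Ln^{5/6})
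=\sum_{t,j}r_{tj}\log\bar q_{tj}+o(n).\label{eq:upper}
\end{align}

\medskip\noindent\emph{Step 3: comparing the two bounds.}
With $d_t$ as in \eqref{eq:key}, we claim that for every $t$,
\begin{equation}\label{eq:row}
\sum_jr_{tj}\log(\bar q_{tj}/r_{tj})\le-d_t^2+o(1).
\end{equation}

Suppose first that $V\ge e^{-L}$ throughout $J_t$. By \eqref{eq:calc}, $\log q_j$ varies by at most $4\epsilon e^L=4e^{-L}$ on $J_t$, so $\bar q_{tj}\le q_j(\mu_t)+O(e^{-L})$. Since $\log x\le2(\sqrt x-1)$, the left side of \eqref{eq:row} is at most
\[
2\sum_j\sqrt{r_{tj}\,q_j(\mu_t)}-2\sum_jr_{tj}+O(ne^{-L/2})=-d_t^2+o(1).
\]

Otherwise $V\le2e^{-L}$ throughout $J_t$ for large $n$, because $|V'|\le1$. One of the intervals $[0,1/4]$ and $[3/4,1]$ is at distance at least $1/5$ from $J_t$. For $Y_j$ in that interval, \eqref{eq:calc} and \eqref{eq:qbar} give $\bar q_{tj}\le50e^{-L}$. Both intervals have positive $G$-mass, so by \eqref{eq:rows} their $R_t$-masses eventually exceed a constant $c>0$. For all $j$ we have $\bar q_{tj}\le1$ and $1/r_{tj}=O(n)$. The left side of \eqref{eq:row} is thus at most $-cL+O(\log n)$. This tends to $-\infty$, while $d_t^2\le2+o(1)$, so the claim holds again.

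Inequalities \eqref{eq:upper} and \eqref{eq:row} prove \eqref{eq:key}. Comparison with \eqref{eq:lower} gives $\sum_td_t^2=o(n)$ at the \MELE. Let $\hat Q_t=\hat F_{\mu_t(\hat\xi)}$ be the fitted distribution of $Y_t$. By Cauchy--Schwarz, $\|\hat Q_t-R_t\|\le3d_t$ for large $n$, and so by \eqref{eq:rows},
\begin{equation}\label{eq:fit}
\frac1n\sum_t\|\hat Q_t-P_t\|\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: convergence of the estimators.}
Let $\rho(\xi)=E\min\{1,|\mu_1(\xi)-\mu_1(\xi^*)|\}$. Since $|\mu_t(\hat\xi)-\mu_t(\xi^*)|\le\|\hat Q_t-P_t\|$, the ergodic theorem and \eqref{eq:fit} give $\rho(\hat\xi)\to0$. If $\rho(\xi')=0$, then by stationarity the data also follow \eqref{eq:model} with parameter $\xi'$. The consistent \MLE\ then converges to both $\xi'$ and $\xi^*$, so $\xi'=\xi^*$. As $\rho$ is continuous and $\Xi$ is compact, $\hat\xi\to\xi^*$.

By \eqref{eq:fit}, there are times $s=s(n)$ with $\|\hat Q_s-P_s\|\to0$. The measure $(1/f_s)\hat Q_s$ generates the same family as $\hat F$, and it converges uniformly to $G$ by \eqref{eq:parts}. Lemma~\ref{le:tilt} now gives $\|\hat F_m-G_m\|\to0$ locally uniformly in $m\in(0,1)$. Take $m=\mu_1(\hat\xi)$, which tends to $\mu_1(\xi^*)\in(0,1)$. Then $\hat F_m=\hat F$ and $\|G_m-F^*\|\to0$, so $\|\hat F-F^*\|\to0$. \qed

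\subsection{Proof of Theorem \ref{th:main}(b)}

Here \eqref{eq:fit} follows from the argument of \citet{Wald}. By ergodicity every point of $\Y$ is eventually observed, and $\xi^*$ is then feasible by C3. For a given $F$, the likelihood is largest when tied observations have equal weights. It then equals $\sum_t\log F_{\mu_t(\xi)}\{Y_t\}$ up to a term depending only on the data. Comparing the \MELE\ with $(\xi^*,G)$ and using $\log x\le2(\sqrt x-1)$ gives
\begin{equation}\label{eq:finite}
\frac1n\sum_t\sqrt{\hat Q_t\{Y_t\}/P_t\{Y_t\}}\ge1-o(1).
\end{equation}

For $F$ with support $\Y$, the value $F_m(y)$ is nonincreasing in $m$, and $\int_0^1F_m(y)\,dy=1-m$. Hence $\|F_m-F_{m'}\|\le|m-m'|/g$, where $g$ is the smallest gap in $\Y$. Extend each curve $m\mapsto F_m$ continuously to $[0,1]$, and as a constant on either side. By the Arzel\`a--Ascoli theorem these curves have compact closure $\mathcal C$. For $(\xi,C)\in\Xi\times\mathcal C$, put $Q_t=C\{\mu_t(\xi)\}$. The function
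\[
g_t(\xi,C)=\sqrt{Q_t\{Y_t\}/P_t\{Y_t\}}-\sum_{y\in\Y}\sqrt{Q_t\{y\}P_t\{y\}}
\]
is continuous and has mean zero. It is dominated by $1+P_t\{Y_t\}^{-1/2}$, whose expectation is at most $1+|\Y|^{1/2}$. By the ergodic theorem and \eqref{eq:finite}, the average of the Hellinger affinities $\sum_y(\hat Q_t\{y\}P_t\{y\})^{1/2}$ tends to $1$, which implies \eqref{eq:fit}.

For small $\delta>0$, a positive fraction of the times $s$ satisfy $\mu_s(\xi^*)\in[\delta,1-\delta]$. Choosing $s(n)$ among these, Step 4 applies unchanged. \qed

\end{document}
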